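# The Limit Shape of Radial Ranks for Cauchy-Type Kernels via Elliptic Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Harmonic Decomposition Factorization of Ryan and Damle expands an isotropic kernel in hyperspherical harmonics and keeps $s_k$ radial functions at order $k$. We determine how $s_k$ depends on $k$ as the truncation threshold tends to zero. We treat kernels whose Fourier transform is positive and decays at an exact exponential rate, such as the Cauchy and rational quadratic kernels, at a fixed lengthscale and in a fixed dimension $d\ge2$. We assume that the data densely fill a ball, that their number is subpolynomial in the inverse threshold, and that the Chebyshev error lies suitably below the threshold. The rescaled ranks then converge to a curve that is given by elliptic integrals and does not depend on $d$. It follows that the factorization asymptotically attains the rank of the truncated SVD. The limiting factor saved by its compression step always exceeds two and grows like $\log d$. Integrating the curve gives the exact eigenvalue decay constant of these kernels on the ball, which extends Widom's 1964 formula for the interval to every dimension.

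## 1 Introduction

Much of the cost of a kernel method lies in handling the matrix
$$K_{ij}=\kappa(\|x_i-x_j\|),\qquad x_1,\dots,x_N\in\mathbb R^d .$$
When $\kappa$ is smooth, $K$ can be replaced by a low-rank factorization, and the rank sets the price of every later operation.

Ryan and Damle (2022) build such a factorization, the Harmonic Decomposition Factorization (HDF), in three steps. They replace $\kappa$ by a Chebyshev truncation of degree $p$. They expand the result in hyperspherical harmonics, which leaves a radial matrix $\mathcal R^{(k)}$ for each order $k\le p/2$. They then discard the singular values of $\mathcal R^{(k)}$ below a threshold $\tau$. If $s_k$ singular values survive and there are $|\mathcal H_k|$ harmonics of order $k$, the factors have
$$r=\sum_k|\mathcal H_k|\,s_k$$
columns. Their experiments place $r$ close to the optimal rank in several settings. Their analysis bounds $s_k$ only by the number of radial monomials, $p/2-k+1$.

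The points $(k,s_k)$ therefore trace a profile inside a triangle. We ask whether this profile settles into a definite shape as $\tau\to0$, and what that shape is.

### 1.1 Contributions

We answer this for kernels with a positive Fourier transform of size $e^{-\sigma\|\xi\|+o(\|\xi\|)}$, on the unit ball, with $d\ge 2$ and $\sigma$ fixed. Write $\tau=e^{-2L}$.

- The integral operator has $L\,S(k/L)+o(L)$ radial eigenvalues above $\tau$ at order $k$, uniformly in $k$. The function $S$ is explicit and depends only on $\sigma$. Its moments give the exact constant in $\log\lambda_i\sim-\mathrm{const}\cdot i^{1/d}$ (Theorem 3).
- Under the conditions on the data and on $p$ in Section 3.5, the ranks $s_k$ follow the same curve. No matrix of comparable accuracy has asymptotically smaller rank than the HDF (Theorem 5).
- In this limit, compression keeps a fraction $\varrho_d<1/2$ of the columns, and $\varrho_d\sim 2\operatorname{arcsinh}(\sigma/2)/\log d$ for large $d$ (Corollary 6).

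## 2 Prior Work

For kernels whose Fourier transform decays slowly, eigenvalues are counted by a phase-space volume in any dimension (Widom, 1963). That count gives the wrong constant when the decay is exponential. Widom (1964) found the right one on $[-1,1]$:
$$\log\lambda_i\sim-\pi i\,\frac{\mathbf K(\operatorname{sech}(\pi/\sigma))}{\mathbf K(\tanh(\pi/\sigma))},\tag{1}$$
where $\mathbf K$ is the complete elliptic integral of the first kind, as a function of the modulus. This is the closest earlier result, and it corresponds to one endpoint of our curve.

In higher dimensions, one line of work bounds eigenvalues and numerical ranks by approximation theory (Belkin, 2018; Wang et al., 2018; Altschuler and Parrilo, 2023). Janz et al. (2026) obtain matching orders for the related effective dimension and information gain. These results do not identify leading constants.

Another line concerns Kolmogorov widths of holomorphic functions. The work of Zakharyuta and Nivoche expresses their decay rate through a Monge–Ampère capacity; see Bandtlow and Nivoche (2022). For our kernels this points to the capacity of the real ball inside the tube $\|\operatorname{Im}z\|<\sigma/2$. We know of no evaluation of that capacity, and the theory does not separate the harmonic orders. We do not use it. Separation by order is classical for the band-limiting kernel, where a commuting differential operator is available (Slepian, 1964).

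Our tools come from one complex variable. Estimating widths by placing zeros along an equilibrium measure is an established method (Fisher and Micchelli, 1980; Saff and Totik, 1997). The discretization of an infinite measure into the zeros of an entire function follows Koosis (1992). The map in Appendix A is a one-gap comb map of the kind used by Marchenko and Ostrovskii (1975). What is new here is the obstacle problem that governs each harmonic order, together with its explicit solution.

## 3 Methods

### 3.1 Overview

We first turn each radial eigenvalue problem into a question about entire functions with a zero of order $k$. We then define the limit shape and a subharmonic function that describes the extremal entire functions. This function yields matching upper and lower eigenvalue bounds. Last, we pass to finite datasets and count columns.

### 3.2 Methodology

Fix $d\ge2$ and $\sigma>0$, put $h=\sigma/2$, and let $\mathbb B$ be the closed unit ball. Throughout we assume
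$$\kappa(\|x\|)=(2\pi)^{-d}\int_{\mathbb R^d}e^{ix\cdot\xi}\,w(\|\xi\|)\,d\xi,\qquad \log w(\xi)=-\sigma\xi+o(\xi)\quad(\xi\to\infty),\tag{2}$$
where $w$ is positive and continuous on $(0,\infty)$ and the integral converges absolutely. The kernel $(1+\|x\|^2/\sigma^2)^{-\beta}$ qualifies for every $\beta>0$, since its $w$ is a multiple of $\xi^{\beta-d/2}K_{\beta-d/2}(\sigma\xi)$, with $K_\nu$ the modified Bessel function. The Cauchy kernel is the case $\beta=1$.

Let $T$ be the integral operator with kernel $\kappa(\|x-y\|)$ on $L^2(\mathbb B)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Fix a real homogeneous harmonic polynomial $Y$ of degree $k$ with mean square one on the sphere. The operator $T$ preserves the space of functions $f(x)=f_0(\|x\|)Y(x)$. Its eigenvalues there, $\lambda_{k,1}\ge\lambda_{k,2}\ge\cdots$, do not depend on $Y$. Define
$$n_k(L)=\#\{j:\lambda_{k,j}>e^{-2L}\},\qquad n(L)=\sum_k|\mathcal H_k|\,n_k(L)=\#\{i:\lambda_i>e^{-2L}\}.$$

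Let $E_k$ consist of the functions $F(z)=z^kG(z)$, with $G$ even and entire, for which $F(z)=O(e^{|\operatorname{Im}z|})$ and $\|F\|<\infty$. Here
$$\|F\|^2=\int_0^\infty|F|^2\xi^{d-1}d\xi,\qquad Q(F)=\int_0^\infty|F|^2\,w\,\xi^{d-1}d\xi .$$

The Fourier transform preserves the form $f_0(\|x\|)Y(x)$ (Stein and Weiss, 1971, Ch. IV). Thus $\hat f(\xi\theta)=F(\xi)Y(\theta)$ for unit vectors $\theta$, where $F(z)$ is the spherical mean of $\hat f(z\theta)Y(\theta)$. If $f$ is supported in $\mathbb B$, then $F\in E_k$, because $Y$ is orthogonal on the sphere to polynomials of lower degree.

Conversely, let $F\in E_k$. Since $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le\|\operatorname{Im}\zeta\|$, the entire function $G(\sqrt{\zeta\cdot\zeta})Y(\zeta)$ on $\mathbb C^d$ is $O((1+\|\zeta\|)^ke^{\|\operatorname{Im}\zeta\|})$. By the Paley–Wiener–Schwartz and Plancherel theorems, it is the transform of some $f\in L^2(\mathbb B)$.

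Hence the $\lambda_{k,j}$ are the min–max values of $Q(F)/\|F\|^2$ on $E_k$. Cauchy–Schwarz applied to $\hat f$ gives
$$|F(z)|\le C\|F\|e^{|\operatorname{Im}z|},\tag{3}$$
with $C$ depending only on $d$. Also, $E_{k+2}$ has codimension at most one in $E_k$, so
$$n_{k+2}(L)\le n_k(L)\le n_{k+2}(L)+1.\tag{4}$$

We use the following form of the maximum principle (Ransford, 1995, Theorem 3.6.9). Let $E\subset\mathbb R$ be closed and contain an interval. If a function is upper semicontinuous and bounded above on $\mathbb C$, subharmonic off $E$, and at most $0$ on $E$, then it is at most $0$ everywhere.

### 3.3 The Limit Shape

For a parameter $t\in(0,1)$, let
$$\omega(y)=\frac{m-y}{\sqrt{|y(y-t)(y-1)|}},$$
where $m\in(t,1)$ and then $\gamma>0$ are determined by
$$\int_t^1\omega=0,\qquad h\int_{-\gamma}^0\omega=\int_0^t\omega .\tag{5}$$
The second equation has a unique solution because $\omega$ is positive on $(-\infty,0)$ and has infinite integral there. Define
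$$A=\int_0^t\frac{\omega(y)\,dy}{\sqrt{y+\gamma}},\qquad B=\int_t^1\frac{\omega(y)\,dy}{\sqrt{y+\gamma}},\qquad \boxed{\ \ell(t)=\frac2A,\quad s(t)=\frac{B}{\pi A}.\ }\tag{6}$$
These formulas come from an obstacle problem, which we solve in Appendix A.

**Lemma 1.** *Fix $t$, and write $\ell=\ell(t)$ and $s=s(t)$. There are numbers $0<a<b<1/h<c$, a measure $\mu$ on $[a,b]$ of mass $s$, and an infinite measure $\nu$ on $[c,\infty)$, with the following properties. Both measures have bounded densities that are positive inside their intervals. For a suitable constant $u_0(0)$, put*
$$v(z)=\int\log|z^2-x^2|\,d\mu(x),\qquad u_0(z)=u_0(0)+\int\log\Big|1-\frac{z^2}{x^2}\Big|\,d\nu(x).$$
*Then $v$ and $u_0$ are continuous on $\mathbb C$, and $u=\ell\log|z|+v+u_0$ satisfies:*

1. *$u(z)\le|\operatorname{Im}z|$ everywhere, and $u(z)=|\operatorname{Im}z|+O(1)$ as $z\to\infty$;*
2. *$u(x)\le\min(hx-1,0)$ for $x>0$, with equality on $[a,b]\cup[c,\infty)$.*

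The second property explains the role of $u$. A function with $|F(Lx)|\approx e^{Lu(x)}$ has norm about $1$, carried by $[c,\infty)$. It has $Q(F)$ about $e^{-2L}$, carried by $[a,b]$.

Put $\ell_*=1/\operatorname{arcsinh}h$. The next lemma is proved in Appendix B.

**Lemma 2.** *The map $t\mapsto\ell(t)$ is an increasing homeomorphism from $(0,1)$ onto $(0,\ell_*)$. The function defined by $S(\ell(t))=s(t)$ extends continuously to $[0,\infty)$ with*
$$S(0)=\frac{\mathbf K(\tanh(\pi/\sigma))}{\pi\,\mathbf K(\operatorname{sech}(\pi/\sigma))},\qquad S(\ell)=0\quad(\ell\ge\ell_*).$$
*Moreover, $S(\ell_*(1-x))\sim 2x/\log(1/x)$ as $x\downarrow0$.*

**Theorem 3.** *Under (2), as $L\to\infty$,*
$$\sup_{k\ge0}\big|n_k(L)-L\,S(k/L)\big|=o(L).$$
*Furthermore, $n(L)\sim C_dL^d$ and $\log\lambda_i\sim-2(i/C_d)^{1/d}$, where*
$$C_d=\frac{2}{(d-2)!}\int_0^{\ell_*}\ell^{d-2}S(\ell)\,d\ell .$$

### 3.4 Eigenvalue Estimates

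**Proposition 4.** *Fix $t\in(0,1)$. If $L\to\infty$, $k/L\to\ell(t)$ and $j/L\to s(t)$, then $\log\lambda_{k,j}=-2L+o(L)$.*

*Proof of the upper bound.* Choose $z_1<\dots<z_{j-1}$ in $(a,b)$ that split $\mu$ into $j$ parts of equal mass, and let $\Pi(z)=\prod_i(z^2-z_i^2)$. Then $L^{-1}\sum_i\delta_{z_i}\to\mu$ weakly. By min–max, it suffices to bound $Q(F)$ for $F\in E_k$ with $\|F\|=1$ and $F(Lz_i)=0$ for all $i$. All estimates below are uniform in such $F$.

Let $E=\{x\in\mathbb R:|x|\ge c\}$ and $H(z)=\log|2+\sqrt{c^2-z^2}|$. The function $H$ is continuous on $\mathbb C$, harmonic off $E$ and at least $\log2$. At infinity it equals $\log|z|+O(1)$. Consider
$$\varphi(z)=\frac1L\log\left|\frac{F(Lz)}{z^k\Pi(z)}\right|-u_0(z),$$
which is subharmonic off $E$ because the quotient is entire.

The functions $y\mapsto\log(1-y^2/x^2)$, $x\in E$, are bounded and equicontinuous on $[a,b]$. So, uniformly on $E$,
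$$L^{-1}\log|x^k\Pi(x)|=\ell\log|x|+v(x)+o(1)H(x).$$
Since $u=0$ on $E$, (3) gives $\varphi\le o(1)H$ there. At infinity, (3) and Lemma 1 give
$$\varphi(z)\le\Big(\ell+2s-\frac{k+2j-2}{L}\Big)\log|z|+O(1),$$
and the coefficient is $o(1)$. The maximum principle therefore applies to $\varphi-\eta_LH$ for a suitable $\eta_L\to0$. In particular, uniformly on $[0,c]$,
$$L^{-1}\log|F(Lx)|\le u_0(x)+L^{-1}\log|x^k\Pi(x)|+o(1).$$

If $x_L\to x$ in $[0,c]$, truncating the logarithm from below shows that
$$\limsup L^{-1}\log|x_L^k\Pi(x_L)|\le\ell\log x+v(x).$$
By compactness and the inequality $u(x)\le hx-1$, we get $|F(\xi)|\le e^{h\xi-L+o(L)}$ uniformly on $[0,cL]$. Hence
$$Q(F)\le e^{-2L+o(L)}\int_0^{cL}e^{\sigma\xi}w(\xi)\,\xi^{d-1}d\xi+\sup_{\xi\ge cL}w(\xi)\le e^{-2L+o(L)},$$
where we used (2) and $hc>1$.

*Proof of the lower bound.* Fix $\eta\in(0,1)$. Error terms may depend on $\eta$. Define $c_1<c_2<\cdots$ by $L\nu([c,c_i])=i$, and let
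$$W(z)=e^{Lu_0(0)}\prod_{i\ge1}(1-z^2/c_i^2).$$
This entire function has exponential type because $\nu$ has bounded density.

The counting function of the $c_i$ is within $1$ of $L\nu([c,x])$. Integration by parts thus bounds $\big|\log|W(z)|-Lu_0(z)\big|$ by the total variation of $x\mapsto\log|1-z^2/x^2|$ on $[c,\infty)$. That function has at most two monotone pieces, since $|1-z^2/x^2|^2$ is quadratic in $x^{-2}$. For $|\operatorname{Im}z|\ge\eta$ we also have
$$(\eta/|z|)^2\le|1-z^2/x^2|\le1+|z|^2/c^2 .$$
Consequently
$$\log|W(z)|=Lu_0(z)+O(\log(2+|z|))\qquad\text{if }|\operatorname{Im}z|\ge\eta\text{ or }z\in[a,b].\tag{7}$$

Let $q\ne0$ be an even polynomial of degree at most $2j-2$. Put $L_1=(j-1)/s=L+o(L)$, and scale $q$ so that $\max_{[a,b]}|q|e^{-L_1v}=1$. The maximum principle, with $E=\pm[a,b]$, gives $|q|\le e^{L_1v}$ on $\mathbb C$. By (7), for $|\operatorname{Im}z|\ge\eta$,
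$$\log|z^kq(z)W(z)|\le Lu(z)+e_L\log(2+|z|),$$
where $0\le e_L=o(L)$ does not depend on $q$.

We remove a few zeros to absorb the last term. Let $i_0=\lceil e_L+d\rceil$ and define
$$F_q(Lz)=\frac{z^kq(z)W(z)}{\prod_{i\le i_0}(1-z^2/c_i^2)} .$$
Since $i_0=o(L)$, we have $c_{i_0}\to c$. For $|\operatorname{Im}z|\ge\eta$, each removed factor has modulus at least a fixed multiple of $(2+|z|)^2$. In that region, therefore,
$$|F_q(Lz)|\le e^{L|\operatorname{Im}z|+o(L)}(2+|z|)^{-d}.$$
The function $(z+2i)^dF_q(Lz)$ has exponential type. By Phragmén–Lindelöf it is bounded by $e^{\eta L+o(L)}$ in the strip $|\operatorname{Im}z|\le\eta$. Thus $F_q\in E_k$ and $\|F_q\|^2\le e^{2\eta L+o(L)}$.

On $[a,b]$ the removed factors contribute $e^{o(L)}$, and $u(x)=hx-1$. So (2) and (7) give
$$|F_q(Lx)|^2\,w(Lx)=e^{-2L+o(L)}\,|q(x)|^2e^{-2L_1v(x)} .$$
Take an interval $J\subset[a,b]$ that contains a maximizer of $|q|e^{-L_1v}$ and on which $v$ oscillates by at most $\eta$. Its length can be chosen independently of $q$ and $L$. Expansion in Legendre polynomials gives $\int_J|q|^2\ge|J|(2j)^{-2}\max_J|q|^2$. Hence $Q(F_q)\ge e^{-2L-2\eta L-o(L)}$.

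The map $q\mapsto F_q$ is linear and injective on a space of dimension $j$. So $\lambda_{k,j}\ge e^{-2L-4\eta L-o(L)}$, and $\eta$ is arbitrary. ∎

*Proof of Theorem 3.* Suppose first that $k/L\to\ell\in(0,\ell_*)$. For small $\varepsilon$, apply Proposition 4 with $L'=(1\pm\varepsilon)L$ and $j=\lfloor L'S(\ell/(1\pm\varepsilon))\rfloor$. For large $L$, the eigenvalue $\lambda_{k,j}$ is below $e^{-2L}$ for the plus sign and above it for the minus sign. Continuity of $S$ gives $n_k(L)/L\to S(\ell)$.

If $k/L\to0$, use (4) to compare $k$ with an order $k'\sim\varepsilon L$ of the same parity. If $k/L$ tends to a point of $[\ell_*,\infty]$, compare it with $k'\sim(\ell_*-\varepsilon)L$. In both cases $n_k(L)/L-S(k/L)\to0$. Uniformity follows by passing to subsequences.

It remains to exclude very large orders. For $F\in E_k$ with $\|F\|=1$, apply (3) on $|z|=k$ and the Schwarz lemma. This gives $|F(\xi)|\le Ce^{-k}$ for $0\le\xi\le k/e^2$, so
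$$\lambda_{k,1}\le C'e^{-2k}+\sup_{\xi\ge k/e^2}w(\xi).$$
Thus $n_k(L)=0$ once $k$ exceeds a constant multiple of $L$. Since $|\mathcal H_k|\sim2k^{d-2}/(d-2)!$, summing over $k$ gives $n(L)\sim C_dL^d$. Inverting this gives the formula for $\lambda_i$. ∎

### 3.5 Data-Dependent Compression

Let $Z_k$ be the zonal harmonic of order $k$ with $Z_k(1)=1$, so that $|Z_k|\le1$. For a continuous function $f$ on $[0,2]$, define
$$r_f^{(k)}(\rho,\rho')=\operatorname*{mean}_{\|\theta'\|=1}\ f(\|\rho\theta-\rho'\theta'\|)\,Z_k(\theta\cdot\theta'),\qquad \mathcal R_f^{(k)}=\big(r_f^{(k)}(\|x_i\|,\|x_j\|)\big)_{ij}.$$
Note that $|r_f^{(k)}|\le\sup|f|$. Write $x_i=\|x_i\|\theta_i$ and $M^{(k)}_{ij}=|\mathcal H_k|Z_k(\theta_i\cdot\theta_j)$. By the addition theorem, $M^{(k)}$ has rank at most $|\mathcal H_k|$.

If $P$ is an even polynomial of degree $p$, then $r_P^{(k)}$ is a polynomial of degree at most $p$, and it vanishes for $k>p/2$. The matrix of $P(\|x_i-x_j\|)$ is the sum of entrywise products $\sum_k\mathcal R_P^{(k)}\circ M^{(k)}$. The HDF keeps the $s_k$ singular values of $\mathcal R_P^{(k)}$ that exceed $\tau$. Call the resulting matrix $\tilde K$.

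We let $\tau=e^{-2L}\to0$ under two conditions.

- **(D)** The data lie in $\mathbb B$, every point of $\mathbb B$ is within $\delta=o(L^{-2})$ of a datapoint, and $\log N=o(L)$.
- **(C)** $P$ is the Chebyshev truncation of the even extension of $\kappa$ on $[-2,2]$, of the least degree $p$ with uniform error at most $\tau/(2N)$.

For example, (D) holds with probability tending to one for $\lceil L^{2d+1}\rceil$ independent samples from a density on $\mathbb B$ that is bounded away from zero.

**Theorem 5.** *Under (2), (D) and (C),*
$$\sup_k|s_k-L\,S(k/L)|=o(L),\qquad p/2\sim\ell_*L,\qquad r\sim C_dL^d .$$
*Moreover, $\|K-\tilde K\|_2\le\tau e^{o(L)}$, and every matrix within $\tau e^{o(L)}$ of $K$ in spectral norm has rank at least $(1-o(1))r$.*

*Proof.* By (2), $\kappa$ extends to an even holomorphic function on $|\operatorname{Im}z|<\sigma$. Bernstein's ellipse theorem bounds its Chebyshev error at degree $p$ by $e^{-p(\operatorname{arcsinh}h-o(1))}$. Hence $p/2\le(\ell_*+o(1))L$. There is also a truncation $P_*$ of degree $p_*=O(L)$ with error at most $e^{-3L}$.

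A polynomial of degree at most $p_*$ on $\mathbb B$ satisfies Markov's inequality $\|\nabla f\|\le p_*^2\sup|f|$. So $|f|\ge\frac12\sup|f|$ within distance $1/(2p_*^2)$ of a maximizer. By (D), both $\|f\|_{L^2(\mathbb B)}$ and $\|(f(x_i))_i\|_2$ then agree with $\sup|f|$ up to factors $e^{o(L)}$. Thus all singular values of the evaluation map $\mathcal E$, from these polynomials with the $L^2$ norm to $\mathbb R^N$, are $e^{o(L)}$.

The kernel matrix of $P_*$ is $\mathcal ET_*\mathcal E^T$, where $T_*$ is the integral operator of $P_*$. This matrix differs from $K$, and $T_*$ differs from $T$, by at most $e^{-3L+o(L)}$ in norm. Fix $\varepsilon>0$ and any threshold of size $\tau e^{o(L)}$. For large $L$, the number of singular values of $K$ above this threshold lies between
$$n((1-\varepsilon)L)\quad\text{and}\quad n((1+\varepsilon)L).\tag{8}$$

The same argument applies to each order. By the Funk–Hecke formula, the $\lambda_{k,j}$ are the eigenvalues of the kernel $r_\kappa^{(k)}$ on $L^2([0,1],|\mathbb S^{d-1}|\rho^{d-1}d\rho)$. The norms $\|x_i\|$ are $\delta$-dense in $[0,1]$, and the univariate evaluation map does not depend on $k$. Finally, $\|\mathcal R_P^{(k)}-\mathcal R_\kappa^{(k)}\|_2\le\tau/2$ by (C). For large $L$ and all $k\ge0$, we obtain
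$$n_k((1-\varepsilon)L)\le s_k\le n_k((1+\varepsilon)L).$$
Theorem 3 now gives the claims about $s_k$ and $r$. Since $S>0$ on $[0,\ell_*)$ and $s_k=0$ for $k>p/2$, we also get $p/2\ge(\ell_*-o(1))L$.

Each entry of $K-\tilde K$ has modulus at most $\tau+\tau\sum_{k\le p/2}|\mathcal H_k|=O(\tau L^{d-1})$. This proves the error bound. The lower bound on the rank follows from (8) and the Eckart–Young theorem. ∎

### 3.6 Complexity

A product with $\tilde K$ costs $O(Nr)$. Without compression, the expansion has
$$r_0=\sum_{k\le p/2}|\mathcal H_k|\,(p/2-k+1)\sim\frac{2(\ell_*L)^d}{d!}$$
columns.

**Corollary 6.** *In the setting of Theorem 5, $r/r_0$ converges to a constant $\varrho_d<1/2$ that depends only on $d$ and $\sigma$. For fixed $\sigma$,*
$$\varrho_d\sim\frac{2\operatorname{arcsinh}(\sigma/2)}{\log d}\qquad(d\to\infty).$$

*Proof.* Substituting $\ell=\ell_*(1-x)$ in $C_d$ gives
$$\varrho_d=\int_0^1\frac{S(\ell_*(1-x))}{\ell_*x}\;d(d-1)\,x(1-x)^{d-2}\,dx .$$
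The second factor is a probability density. By (4) and Theorem 3, $S$ is $\frac12$-Lipschitz, so the first factor is at most $1/2$. By Lemma 2, the first factor is asymptotic to $2/(\ell_*\log(1/x))$ as $x\to0$. In particular $\varrho_d<1/2$.

The density puts mass $O(1/\log^2d)$ outside $[1/(d\log d),\,3(\log d)/d]$. On that interval $\log(1/x)\sim\log d$, which gives the asymptotic formula. ∎

### 3.7 Limitations

Our results are leading-order statements as $\tau\to0$, and we prove no rate for the error terms. In Corollary 6 the threshold tends to zero before $d$ grows. Optimality is measured in rank, so errors that differ by a factor $e^{o(L)}$ are not distinguished.

Condition (C) keeps the Chebyshev error from creating spurious radial singular values. It raises the degree by only a factor $1+o(1)$. Gaussian and Matérn kernels do not satisfy (2), and data near a lower-dimensional set do not satisfy (D).

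## 4 Examples

Three limits of (6) can be checked against familiar counts.

**Low orders.** On an interval there are two symmetry classes, even and odd. If each contributes $S(0)L$ eigenvalues above $e^{-2L}$, then $\log\lambda_i\sim-i/S(0)$, which is exactly (1). For the Cauchy kernel with $\sigma=1$, as in the synthetic experiments of Ryan and Damle, $S(0)\approx0.777$ and $\ell_*\approx2.078$. In the limit, the lowest orders keep about $37\%$ of their radial functions.

**Long lengthscales.** Fix $t$ and let $\sigma\to\infty$. Then $\log(1/\gamma)\sim2\log h$, $A\sim(m/\sqrt t)\log(1/\gamma)$ and $B\to\pi(m/\sqrt t-1)$. Thus
$$\frac{(\ell,s)}{\ell_*}\to\Big(x,\frac{1-x}{2}\Big),\qquad x=\frac{\sqrt t}{m}.$$
This line counts the polynomials $\|x\|^{2j}Y(x)$ of total degree at most $p/2$.

**Short lengthscales.** Fix $\gamma$, let $t\to0$, and let (5) determine $h$. Then $h\sim\pi m/(2\sqrt{1+\gamma})\to0$, and
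$$\frac{(\ell,s)}{\ell_*}\to\Big(x,\frac{\sqrt{1-x^2}-x\arccos x}{\pi}\Big),\qquad x=\sqrt{\frac{\gamma}{1+\gamma}} .$$
This is the classical counting function for zeros of Bessel functions, and so for Laplace eigenfunctions of the ball.

## 5 Conclusion

For kernels satisfying (2), and under (D) and (C), the radial ranks of the HDF follow one explicit curve in every dimension. Its left endpoint is Widom's constant, and its right endpoint is the Chebyshev convergence rate. Its moments are the eigenvalue decay constants of the balls. Its behavior near the right endpoint produces the factor $\log d$ saved by compression.

A natural next case is the Gaussian kernel with lengthscale of order $L^{-1/2}$, where the linear obstacle becomes quadratic. Data confined to a spherical shell would require a replacement for the spaces $E_k$.

## A Derivation of the Extremal Function

We prove Lemma 1. Put $I=\int_{-\gamma}^0\omega$ and $\alpha=I/A$. On the lower half-plane, with principal square roots, define
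$$\Psi(y)=\frac1I\int_0^y\frac{(\zeta-m)\,d\zeta}{\sqrt\zeta\,\sqrt{\zeta-t}\,\sqrt{\zeta-1}} .$$
It extends continuously to the real line. The map $y=\alpha^2/z^2-\gamma$ takes the first quadrant onto the lower half-plane. Set $\psi(z)=\Psi(y)$, and let $a<b<c$ be the values of $x(y)=\alpha/\sqrt{y+\gamma}$ at $y=1,t,0$.

On the boundary, the square root of a negative number contributes a factor $-i$. Together with (5), this gives the following values.

| $z$ | $y$ | $\psi(z)$ |
|---|---|---|
| $(0,a)$ | $(1,\infty)$ | real, greater than $h$, increasing in $y$ |
| $[a,b]$ | $[t,1]$ | $h-\frac iI\int_t^y\omega$ |
| $[b,c]$ | $[0,t]$ | $\frac1I\int_0^y\omega$ |
| $[c,\infty)$ and $i(0,\infty)$ | $(-\gamma,0]$ and $(-\infty,-\gamma)$ | $-\frac iI\int_y^0\omega$ |

Define $u(z)=\operatorname{Re}\int_c^z\psi$ on the quadrant, and extend it evenly across both axes. In the quadrant, its horizontal and vertical derivatives are $\operatorname{Re}\psi$ and $-\operatorname{Im}\psi$.

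**Behavior at infinity and at zero.** The function $\Psi$ continues analytically across $-\gamma$, where it equals $-i$. So $\psi(z)=-i+O(z^{-2})$, and $u(z)=|\operatorname{Im}z|+O(1)$ at infinity.

For $|y|>1$, termwise integration writes $\Psi$ as a constant plus $(2/I)\sqrt y$ times a real power series in $1/y$ with leading term $1$. The constant is real by the first row of the table and imaginary by the last, so it vanishes. Since $2\alpha/I=\ell$, the function $\psi(z)-\ell/z$ is an odd real power series near $0$. Hence $u-\ell\log|z|$ is harmonic near $0$.

**The obstacle.** By the table, $u'=\operatorname{Re}\psi$ is nonincreasing on $(0,\infty)$. It equals $h$ on $[a,b]$ and $0$ on $[c,\infty)$, and $u(c)=0$. Fubini's theorem gives
$$-u(b)=\int_b^c\psi=\frac1I\int_0^t\omega(y)\,(x(y)-b)\,dy=1-hb .$$
So $u=hx-1$ on $[a,b]$ and $u=0$ on $[c,\infty)$. By concavity, $u$ lies below both lines. Since $0<\psi<h$ on $(b,c)$, we have $0<1-hb<h(c-b)$, that is, $b<1/h<c$. The maximum principle with $E=\mathbb R$ then gives $u\le|\operatorname{Im}z|$.

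**The measures.** The normal derivative of $u$ vanishes on the imaginary axis. Therefore $\frac1{2\pi}\Delta u$ equals $\ell\delta_0$ plus the even measure on $\mathbb R$ whose density for $x>0$ is $-\operatorname{Im}\psi/\pi$. Let $\mu$ and $\nu$ be its parts on $[a,b]$ and $[c,\infty)$.

The density of $\nu$ increases from $0$ to $1/\pi$. The density of $\mu$ is bounded. It is positive on $(a,b)$, because $\omega$ changes sign once on $(t,1)$, from positive to negative, and has integral zero there. The mass of $\mu$ is
$$\frac1{\pi I}\int_t^1\omega(y)\,(x(y)-a)\,dy=\frac{\alpha B}{\pi I}=s .$$

Both potentials in the lemma are continuous, since the densities are bounded. Finally, the function
$$\int\log|1-z^2/x^2|\,d\nu(x)-\big(u(z)-\ell\log|z|-v(z)\big)$$
is harmonic on $\mathbb C$. The integral is at most $\frac1\pi\int_0^\infty\log(1+|z|^2/x^2)\,dx=|z|$, and the bracket is at least $-C\log(2+|z|)$. A harmonic function bounded above by $C(1+|z|)$ is affine. This one is even, so it is constant. ∎

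## B The Ends of the Curve

We prove Lemma 2. The quantities in (5) and (6) depend continuously on $t$.

**Injectivity.** Suppose $\ell(t)=\ell(\tilde t)$, and let $u,\tilde u$ be the corresponding functions from Lemma 1. The difference $\tilde u-u$ is continuous and bounded on $\mathbb C$. It is subharmonic off $E=\pm([a,b]\cup[c,\infty))$. On $E$ it is at most $0$, because $u$ equals the obstacle there. So $\tilde u\le u$, and by symmetry $\tilde u=u$. The two functions thus have the same $a,b,c$, and
$$t=\frac{b^{-2}-c^{-2}}{a^{-2}-c^{-2}}=\tilde t .$$
It remains to find the behavior at the two ends.

**The limit $t\to0$.** By (5), $m$ is the mean of $y$ on $(t,1)$ for the weight $|y(y-t)(y-1)|^{-1/2}$. Hence $m\sim2/\log(1/t)$, and $m/\sqrt t\to\infty$. With $y=t\zeta$ and $\zeta$ bounded,
$$\omega\,dy=(m+o(m))\,\frac{d\zeta}{\sqrt{|\zeta(\zeta-1)|}} .$$
Thus $\int_0^t\omega\sim\pi m$, and $\int_{-gt}^0\omega\sim2m\operatorname{arcsinh}\sqrt g$ for each fixed $g>0$. So $\gamma/t\to g:=\sinh^2(\pi/\sigma)$.

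The term $-y$ in the numerator of $\omega$ contributes at most $\pi$ to $|B|$. Dominated convergence then gives
$$A\sim\frac m{\sqrt t}\int_0^1\frac{d\zeta}{\sqrt{\zeta(1-\zeta)(\zeta+g)}},\qquad B\sim\frac m{\sqrt t}\int_1^\infty\frac{d\zeta}{\sqrt{\zeta(\zeta-1)(\zeta+g)}} .$$
Substitute $\zeta=\cos^2\phi$ in the first integral and $\zeta=\sec^2\phi$ in the second. They become $2\operatorname{sech}(\pi/\sigma)$ times $\mathbf K(\operatorname{sech}(\pi/\sigma))$ and $\mathbf K(\tanh(\pi/\sigma))$, respectively. Hence $\ell\to0$, and $s$ tends to the stated value of $S(0)$.

**The limit $t\to1$.** Scale $y$, $m$, $\gamma$ and the three branch points by a common factor. This preserves (5), $A$ and $B$. We may therefore put the branch points at $0$ and $1\pm\varepsilon$, with $\varepsilon\to0$. Write $m=1+\delta$.

For $f$ in a bounded subset of $C^2[0,2]$, put $G(y)=f(y)/\sqrt y$ and $D[f]=\delta G(1)-\frac12\varepsilon^2G'(1)$. We have
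$$\int_{1-\varepsilon}^{1+\varepsilon}f\omega=\int_0^\pi(\delta-\varepsilon\cos\phi)\,G(1+\varepsilon\cos\phi)\,d\phi .$$
This vanishes for $f=1$, so $\delta=O(\varepsilon^2)$. It follows that
$$\int_{1-\varepsilon}^{1+\varepsilon}f\omega=\pi D[f]+O(\varepsilon^3),\qquad D[1]=O(\varepsilon^3).\tag{9}$$
Next we claim that
$$\int_0^{1-\varepsilon}f\omega=\int_\varepsilon^1G(1-\zeta)\frac{\zeta+\delta}{\sqrt{\zeta^2-\varepsilon^2}}\,d\zeta=\int_0^1G+D[f]\log\frac1\varepsilon+O(\varepsilon^2).\tag{10}$$
To see this, write $G(1-\zeta)=G(1)-G'(1)\zeta+\zeta^2R(\zeta)$, where $R$ is integrable and is bounded near $0$. The first two terms integrate in closed form and produce the logarithm. For the third, use
$$\zeta^2\left|\frac{\zeta+\delta}{\sqrt{\zeta^2-\varepsilon^2}}-1\right|\le\frac{C\varepsilon^2\zeta}{\sqrt{\zeta^2-\varepsilon^2}} .$$

Taking $f=1$ in (10) gives $\int_0^{1-\varepsilon}\omega=2+O(\varepsilon^2)$. Uniformly for $y<0$, we have $\omega=|y|^{-1/2}(1+O(\varepsilon^2))$. So (5) gives $\gamma=h^{-2}+O(\varepsilon^2)$.

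Now take $f=(y+\gamma)^{-1/2}$. Then $\int_0^1G=2/\ell_*+O(\varepsilon^2)$, and $D[f]=f(1)D[1]-\frac12\varepsilon^2f'(1)$ is of exact order $\varepsilon^2$. By (9) and (10),
$$B\asymp\varepsilon^2,\qquad A=\frac2{\ell_*}+\frac B\pi\log\frac1\varepsilon+O(\varepsilon^2).$$
Thus $\ell\to\ell_*$ and $s\asymp\varepsilon^2\to0$. Dividing the last equation by $A$ gives
$$1-\frac{\ell}{\ell_*}=s\log\frac1\varepsilon+O(s)\sim\frac s2\log\frac1s .$$
With $x=1-\ell/\ell_*$, this inverts to $s\sim2x/\log(1/x)$.

The map $t\mapsto\ell(t)$ is continuous and injective, with limits $0$ and $\ell_*$ at the two ends. It is therefore an increasing homeomorphism onto $(0,\ell_*)$. ∎
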